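\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}_c}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{The dual characterization of almost stochastic dominance via finitely many prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller and Wiesel (2026) define almost stochastic dominance on a Polish space through a transport problem whose cost is a lower semicontinuous quasi-pseudo-metric, and characterize it by test functions. Their proof rests on the general Kantorovich duality theorem. We give a direct proof in the same generality. We cut the space into finitely many cells and put a price on each cell by minimizing a smooth function of finitely many variables. The prices give a test function and a coupling by explicit formulas, and one weak limit finishes the argument. No duality, separation or minimax theorem is used, not even in finite dimensions. The order property, the robustness bound and the multivariate characterization then take a few lines each.

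\medskip\noindent
{\bf Keywords:} almost stochastic dominance, Kantorovich--Rubinstein formula, quasi-pseudo-metric, coupling
\end{abstract}

\section{Introduction}

A stochastic order is most useful when it has two descriptions, one by test functions and one by couplings. The first says which decision makers agree with the order, and the second gives a way to verify it. For first-order stochastic dominance the two descriptions are equivalent by \cite{strassen1965} and \cite{kamae1977}. Almost stochastic dominance, due to \cite{leshno2002} and studied for random vectors by \cite{muller2025}, was originally defined by test functions.

\cite{mw2026} supply the description by couplings. Given a cost $c$, a benchmark function $g$ and $\gamma\in[0,1]$, they define a relation $\le_{\gamma,g}$ by weighing the transport cost $\OT_c(X,Y)$ against the gain $\E[g(Y)]-\E[g(X)]$. Their central result, Theorem~3.4, identifies the test functions that generate this relation. \cite{light2026} independently treats a class of continuous costs on $\R^d$, also by transport duality.

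The difficulty lies in one inequality: a bound on $\E[f(X)]-\E[f(Y)]$ for all $f$ with $f(x)-f(y)\le c(x,y)$ has to be turned into a coupling of at most that cost. Indeed, the characterization is equivalent to this Kantorovich--Rubinstein formula (Example~\ref{ex:equiv}). M\"uller and Wiesel derive the formula from \citet[Theorem~5.10]{villani2009} and an analysis of $c$-convex functions. The proof of the cited theorem constructs a cyclically monotone plan by discrete approximation, builds a potential from chains of points in its support, and then passes to lower semicontinuous costs.

Shorter proofs of Kantorovich duality are known. \cite{edwards2010} uses the Hahn--Banach theorem and Radon measures, \cite{savare2022} use the Fenchel--Moreau theorem on a space of measures, and \cite{mikami2006} uses a selection lemma on $\R^d$. These arguments cover general costs and produce a pair of dual functions. For the present purpose a second step must merge the pair into one measurable function; see \cite{jaffe2025} for a reduction of this kind.

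The proof below replaces both steps by one computation. We partition the space into finitely many cells $B_j$ and let $h_j(x)$ be the truncated cost of reaching $\overline{B_j}$ from $x$. For any prices $w_j$, the function
\[
f=\min_j\,(h_j+w_j)
\]
is already an admissible test function, and $f\le w_j$ on $B_j$. Now let $x$ choose cell $j$ with probability proportional to $e^{-(h_j(x)+w_j)/t}$, where $t$ is small. Setting a gradient to zero gives prices at which each cell receives exactly its mass under the law of $Y$. This yields a coupling under which the mean cost of reaching the chosen cell exceeds $\E[f(X)]-\E[f(Y)]$ by as little as we like. It remains to shrink the cells. Beyond calculus and basic integration theory we use only the weak compactness of the set of couplings, the same fact that shows that optimal couplings exist.

The ingredients have a history. The function we minimize is, up to sign and normalization, the semi-discrete entropic dual of \cite{genevay2016}. Finding its critical point is the inversion of logit market shares, as in \cite{berry1994}. Nearly optimal choices at given prices underlie the auction algorithm of \cite{bertsekas1990}. First-order conditions replace separation arguments in \cite{gangbo1994}, in \cite{korman2013}, and in the log-sum-exp proof of Gordan's theorem in \citet[Section~2.2]{borwein2006}. The final approximation of $c$ from below is the usual one. What we add is to apply the entropic formula to the costs of reaching \emph{cells}. This gives a single measurable test function from the start. It also makes the method work for discontinuous costs, for which entropic regularization of $c$ itself can have the wrong limit (Example~\ref{ex:cells}). We claim novelty only for the proof.

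\subsection{Structure}

Section~\ref{sec:prelim} records the standard facts we need. Section~\ref{sec:main} states the characterization and three consequences, and Section~\ref{sec:proofs} proves them. The new argument is in Section~\ref{sec:core}. The two examples in the Appendix are not used in the proofs.

\subsection{Notation}

Let $E$ be a Polish space with a compatible metric $\rho\le1$. For Borel probability measures $\mu,\nu$ on $E$, let $\Pi(\mu,\nu)$ be the set of their couplings. If $X\sim\mu$, $Y\sim\nu$ and $c\ge0$ is Borel, we put
\[
\OT_c(X,Y):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
\]
We abbreviate $\min(a,b)$ by $a\wedge b$ and $\max(a,0)$ by $a_+$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quasi-pseudo-metrics}

From now on $c:E\times E\to[0,\infty)$ is a lower semicontinuous \emph{quasi-pseudo-metric}, so that $c(x,x)=0$ and $c(x,z)\le c(x,y)+c(y,z)$ for all $x,y,z\in E$. Let
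\[
\Lip:=\{f:E\to\R\text{ Borel}:\ f(x)-f(y)\le c(x,y)\text{ for all }x,y\in E\}.
\]
This class contains the constants, and it is closed under finite minima and under adding constants. The same is true of its lower semicontinuous members.

\begin{lemma}\label{lem:lsc}
\begin{enumerate}[label=(\roman*)]
\item For compact $K\ne\emptyset$, the function $c(x,K):=\min_{y\in K}c(x,y)$ is lower semicontinuous, lies in $\Lip$ and vanishes on $K$.
\item The functions
\[
c_k(x,y):=\inf_{x',y'\in E}\{c(x',y')+k\rho(x,x')+k\rho(y,y')\},\qquad k\ge1,
\]
are continuous, satisfy $0\le c_k\le k$, and increase pointwise to $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x_n\to x$ and $c(x_n,y_n)\le a$ with $y_n\in K$, then $c(x,y)\le a$ for any limit point $y\in K$ of $(y_n)$. So the sublevel sets are closed. The other two claims follow from the triangle inequality and $c(x,x)=0$.

(ii) The function $c_k$ is Lipschitz, increases with $k$ and is at most $c$. The choice $x'=y'=x$ gives $c_k\le k$. If $a<c(x,y)$, there is $r>0$ such that $c(x',y')>a$ whenever $\rho(x,x')+\rho(y,y')<r$. Then $c_k(x,y)\ge a\wedge kr$.
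\end{proof}

\subsection{Compactness of the set of couplings}

Every Borel probability measure on a Polish space is tight, and every tight sequence of such measures has a weakly convergent subsequence; see \citet[Theorems~1.3 and~5.1]{billingsley1999}. These are the only results we quote in the proofs. Since $\pi((K\times L)^c)\le\mu(K^c)+\nu(L^c)$ for $\pi\in\Pi(\mu,\nu)$, and marginals pass to weak limits, every sequence in $\Pi(\mu,\nu)$ has a subsequence converging weakly to an element of $\Pi(\mu,\nu)$.

\section{Test functions for almost stochastic dominance}\label{sec:main}

Fix a Borel function $g:E\to\R$. Let $\mathcal L_{c,g}(E)$ consist of the $E$-valued random variables $X$ for which $c(X,x_0)+c(x_0,X)+|g(X)|$ is integrable for some $x_0\in E$.

\begin{definition}[\citealp{mw2026}]\label{def:order}
Let $X,Y\in\mathcal L_{c,g}(E)$ and $\delta:=\E[g(Y)]-\E[g(X)]$. If $\delta\ge0$, put
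\[
\gamma^\ast(X,Y;g):=\frac{\OT_c(X,Y)}{\delta+\OT_c(X,Y)},\qquad\text{where }0/0:=0 .
\]
For $\gamma\in[0,1]$, the notation $X\le_{\gamma,g}Y$ means that $\delta\ge0$ and $\gamma^\ast(X,Y;g)\le\gamma$.
\end{definition}

\subsection{Main results}

The main theorem is Theorem~3.4 of \cite{mw2026}.

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1]$ and $\mathcal F_{\gamma,g}:=\{(1-\gamma)f+\gamma g: f\in\Lip\}$. For $X,Y\in\mathcal L_{c,g}(E)$,
\[
X\le_{\gamma,g}Y\quad\Longleftrightarrow\quad \E[u(X)]\le\E[u(Y)]\ \text{ for all }u\in\mathcal F_{\gamma,g}\cup\{g\}.
\]
\end{theorem}

The original statement leaves the measurability of $f$ implicit. The convention does not matter. Our proof of ``$\Rightarrow$'' applies to every $f$ that is measurable for the completed laws of $X$ and $Y$, and our proof of ``$\Leftarrow$'' uses only bounded lower semicontinuous $f$.

The other two main results of that paper, its Theorems~3.3 and~3.5, follow without the gluing lemma used there.

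\begin{theorem}\label{thm:order}
The relation $\le_{\gamma,g}$ is a preorder on $\mathcal L_{c,g}(E)$. Suppose that $\gamma<1$ and that $\OT_c(X,Y)+\OT_c(Y,X)$ vanishes only when $X$ and $Y$ have the same law. Then it is a partial order on laws.
\end{theorem}

In the robustness bound both variables can be perturbed at once. The original statement consists of the cases $\tilde X=X$ and $\tilde Y=Y$.

\begin{theorem}\label{thm:robust}
Let $d\ge c$ be a Borel metric on $E$ such that $|\E[g(U)]-\E[g(V)]|\le\OT_d(U,V)$ for all $U,V\in\mathcal L_{c,g}(E)$. Let $X,Y,\tilde X,\tilde Y\in\mathcal L_{c,g}(E)$ satisfy $X\le_{\gamma,g}Y$, $\delta:=\E[g(Y)]-\E[g(X)]>0$ and
\[
\OT_d(X,\tilde X)+\OT_d(Y,\tilde Y)\le\varepsilon\le\delta .
\]
Then $\tilde X\le_{\tilde\gamma,g}\tilde Y$ for $\tilde\gamma:=\gamma+(1-\gamma)\varepsilon/\delta$.
\end{theorem}

\subsection{The case of $\R^d$}

Let $\mathcal U_\gamma$ be the set of $u\in C^1(\R^d)$ all of whose first partial derivatives take values in $[\gamma,1]$. The next result contains Theorem~3.8 of \cite{mw2026}, which identifies $\gamma^\ast$ as the best parameter in the order of \cite{muller2025}.

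\begin{theorem}\label{thm:Rd}
Let $E=\R^d$, $c(\x,\y)=\sum_i(x_i-y_i)_+$ and $g(\x)=\sum_ix_i$. For $\gamma\in[0,1]$ and integrable random vectors $\mathbf X,\mathbf Y$,
\[
\mathbf X\le_{\gamma,g}\mathbf Y\quad\Longleftrightarrow\quad\E[u(\mathbf X)]\le\E[u(\mathbf Y)]\ \text{ for all }u\in\mathcal U_\gamma .
\]
\end{theorem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:core}

We first find the prices.

\begin{lemma}\label{lem:prices}
Let $\mu$ be a Borel probability measure on $E$ and let $\varepsilon>0$. For $j$ in a finite set $J$, let $h_j:E\to[0,M]$ be Borel and let $q_j>0$, with $\sum_jq_j=1$. Then there are $w\in\R^J$ and Borel functions $p_j\ge0$ such that $\sum_jp_j=1$, $\int p_j\,d\mu=q_j$ and
\begin{equation}\label{eq:prices}
\sum_j\int p_jh_j\,d\mu\ \le\ \int\min_j\,(h_j+w_j)\,d\mu-\sum_jq_jw_j+\varepsilon .
\end{equation}
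\end{lemma}

\begin{proof}
Put $t:=\varepsilon/|J|$. For $w\in\R^J$ define
\[
Z:=\sum_je^{-(h_j+w_j)/t},\qquad p_j:=\frac{e^{-(h_j+w_j)/t}}{Z},\qquad \Phi(w):=\sum_jq_jw_j+t\int\log Z\,d\mu .
\]
As $0\le p_j\le1$, we may differentiate under the integral. Thus $\Phi$ is $C^1$, with
\[
\frac{\partial\Phi}{\partial w_j}=q_j-\int p_j\,d\mu .
\]
On the closed set $\{w:\min_jw_j=0\}$ we have $Z\ge e^{-M/t}$, so $\Phi(w)\ge\sum_jq_jw_j-M\to\infty$ as $|w|\to\infty$. Hence $\Phi$ attains a minimum on this set. The minimum is global, because adding the same constant to all $w_j$ does not change $\Phi$. At a minimizer $w$ the gradient vanishes, so $\int p_j\,d\mu=q_j$.

Let $f:=\min_j(h_j+w_j)$ and $a_j:=h_j+w_j-f\ge0$. Since $Z\ge e^{-f/t}$, we have $p_ja_j\le a_je^{-a_j/t}\le t$. Summing over $j$ gives $\sum_jp_j(h_j+w_j)\le f+\varepsilon$, and integrating gives \eqref{eq:prices}.
\end{proof}

\begin{prop}\label{prop:coupling}
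Let $\mu,\nu$ be Borel probability measures on $E$. Let $D$ be the supremum of $\int f\,d\mu-\int f\,d\nu$ over all bounded lower semicontinuous $f\in\Lip$. Then $\int c\,d\pi\le D$ for some $\pi\in\Pi(\mu,\nu)$.
\end{prop}

\begin{proof}
\emph{Cells.} Fix $n\ge1$. Take a compact set whose complement $B_0$ has $\nu(B_0)\le1/n$, and partition it into nonempty Borel sets $B_1,\dots,B_m$ of diameter at most $1/n$. Put
\[
h_0:=0,\qquad h_j:=n\wedge c(\,\cdot\,,\overline{B_j})\quad(1\le j\le m).
\]
By Lemma~\ref{lem:lsc}(i), each $h_j$ is a bounded lower semicontinuous member of $\Lip$ that vanishes on $B_j$. Apply Lemma~\ref{lem:prices} with $q_j:=\nu(B_j)$, $J:=\{j:q_j>0\}$ and $\varepsilon:=1/n$.

\emph{Test function and coupling.} Define
\[
f:=\min_{j\in J}\,(h_j+w_j),\qquad
\pi_n(dx,dy):=\sum_{j\in J}p_j(x)\,\mu(dx)\,\nu(dy\mid B_j).
\]
The first marginal of $\pi_n$ is $\mu$ because $\sum_jp_j=1$, and the second is $\nu$ because $\int p_j\,d\mu=\nu(B_j)$. The function $f$ is admissible in the definition of $D$. It is at most $w_j$ on $B_j$, so $\int f\,d\nu\le\sum_jq_jw_j$. Therefore \eqref{eq:prices} gives
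\begin{equation}\label{eq:cells}
\sum_{j\in J}\int p_jh_j\,d\mu\le D+\frac1n .
\end{equation}

\emph{Limit.} Let $k\le n$ and $y\in B_j$ with $j\ge1$. By the definition of $c_k$, we have $c_k(x,y)\le c(x,y')+k/n$ for all $y'\in\overline{B_j}$. As also $c_k\le k\le n$, it follows that $c_k(x,y)\le h_j(x)+k/n$. For $y\in B_0$ we simply use $c_k\le k$. With \eqref{eq:cells} we obtain
\[
\int c_k\,d\pi_n\le\sum_{j\in J}\int p_jh_j\,d\mu+\frac kn+k\,\nu(B_0)\le D+\frac{2k+1}{n}.
\]
Let $\pi\in\Pi(\mu,\nu)$ be the weak limit of a subsequence of $(\pi_n)$. Each $c_k$ is bounded and continuous, so $\int c_k\,d\pi\le D$ for every $k$. Monotone convergence gives $\int c\,d\pi\le D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the triangle inequality, the integrability condition defining $\mathcal L_{c,g}(E)$ does not depend on $x_0$, and $\OT_c(X,Y)<\infty$. For $f\in\Lip$ we have $|f(x)-f(x_0)|\le c(x,x_0)+c(x_0,x)$, so $f(X)$ and $f(Y)$ are integrable. We claim that
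\begin{equation}\label{eq:KR}
\OT_c(X,Y)=\sup_{f\in\Lip}\big(\E[f(X)]-\E[f(Y)]\big).
\end{equation}
Indeed, ``$\ge$'' follows by integrating $f(x)-f(y)\le c(x,y)$ against any coupling, and ``$\le$'' follows from Proposition~\ref{prop:coupling}.

Clearing the denominator in Definition~\ref{def:order} shows that $X\le_{\gamma,g}Y$ is equivalent to
\begin{equation}\label{eq:linear}
\delta\ge0\qquad\text{and}\qquad(1-\gamma)\,\OT_c(X,Y)\le\gamma\delta .
\end{equation}
This remains true in the case $0/0$. The first condition is the test inequality for $g$. By \eqref{eq:KR}, the second says that
\[
(1-\gamma)\big(\E[f(X)]-\E[f(Y)]\big)\le\gamma\big(\E[g(Y)]-\E[g(X)]\big)\quad\text{for all }f\in\Lip .
\]
These are the test inequalities for $\mathcal F_{\gamma,g}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}

\begin{proof}
A relation given by test functions is reflexive and transitive, so the first claim follows from Theorem~\ref{thm:main}. If $X\le_{\gamma,g}Y$ and $Y\le_{\gamma,g}X$, then $\delta=0$. For $\gamma<1$, \eqref{eq:linear} then gives $\OT_c(X,Y)=\OT_c(Y,X)=0$, and the laws agree by hypothesis.
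\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}

\begin{proof}
Write $T:=\OT_c(X,Y)$ and $\gamma^\ast:=T/(\delta+T)\le\gamma$. The right-hand side of \eqref{eq:KR} satisfies the triangle inequality, and $\OT_c\le\OT_d$. Hence $\OT_c(\tilde X,\tilde Y)\le T+\varepsilon$. The hypothesis on $g$ gives $\E[g(\tilde Y)]-\E[g(\tilde X)]\ge\delta-\varepsilon\ge0$. On $[0,\infty)^2$ the ratio $a/(a+b)$ is nondecreasing in $a$ and nonincreasing in $b$. Therefore
\[
\gamma^\ast(\tilde X,\tilde Y;g)\le\frac{T+\varepsilon}{\delta+T}
=\Big(1-\frac\varepsilon\delta\Big)\gamma^\ast+\frac\varepsilon\delta\le\tilde\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:Rd}}

Like \cite{mw2026}, we smooth the test functions in the manner of \cite{denuit2002}.

\begin{proof}
Here $c$ is a continuous quasi-pseudo-metric, and $\mathcal L_{c,g}(\R^d)$ consists of the integrable random vectors. Changing one coordinate at a time shows that $f\in\Lip$ if and only if
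\[
0\le f(\x+s\mathbf e^i)-f(\x)\le s\qquad\text{for all }\x\in\R^d,\ s>0,\ 1\le i\le d,
\]
where $\mathbf e^i$ is the $i$th unit vector. Thus $\mathcal U_0=\Lip\cap C^1(\R^d)$. Convolution with a smooth probability density supported in $\{\|\x\|_1\le\varepsilon\}$ preserves these inequalities and changes $f$ by at most $\varepsilon$. So for $\gamma<1$ the class $\mathcal U_\gamma=(1-\gamma)\,\mathcal U_0+\gamma g$ is a uniformly dense subset of $\mathcal F_{\gamma,g}$, and it contains $g$. For $\gamma=1$ we have $\mathcal U_1=g+\R$ and $\mathcal F_{1,g}=\{g\}$. In both cases Theorem~\ref{thm:main} gives the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berry(1994)]{berry1994}
Berry, S.~T. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND J. Econ.}, 25:242--262.

\bibitem[Bertsekas(1990)]{bertsekas1990}
Bertsekas, D.~P. (1990). The auction algorithm for assignment and other network flow problems: a tutorial. \emph{Interfaces}, 20(4):133--149.

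\bibitem[Billingsley(1999)]{billingsley1999}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}. Wiley, 2nd edition.

\bibitem[Borwein and Lewis(2006)]{borwein2006}
Borwein, J.~M. and Lewis, A.~S. (2006). \emph{Convex Analysis and Nonlinear Optimization}. Springer, 2nd edition.

\bibitem[Brannan and Gerolin(2027)]{brannan2027}
Brannan, Z. and Gerolin, A. (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.

\bibitem[Denuit and M\"uller(2002)]{denuit2002}
Denuit, M. and M\"uller, A. (2002). Smooth generators of integral stochastic orders. \emph{Ann. Appl. Probab.}, 12:1174--1184.

\bibitem[Edwards(2010)]{edwards2010}
Edwards, D.~A. (2010). A simple proof in Monge--Kantorovich duality theory. \emph{Studia Math.}, 200:67--77.

\bibitem[Gangbo(1994)]{gangbo1994}
Gangbo, W. (1994). An elementary proof of the polar factorization of vector-valued functions. \emph{Arch. Rational Mech. Anal.}, 128:381--399.

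\bibitem[Genevay et~al.(2016)]{genevay2016}
Genevay, A., Cuturi, M., Peyr\'e, G., and Bach, F. (2016). Stochastic optimization for large-scale optimal transport. arXiv:1605.08527.

\bibitem[Jaffe and Raban(2025)]{jaffe2025}
Jaffe, A.~Q. and Raban, D. (2025). Coupling theory, optimal transport, and Strassen's theorem for eventual domination. arXiv:2509.21616.

\bibitem[Kamae et~al.(1977)]{kamae1977}
Kamae, T., Krengel, U., and O'Brien, G.~L. (1977). Stochastic inequalities on partially ordered spaces. \emph{Ann. Probab.}, 5:899--912.

\bibitem[Korman et~al.(2013)]{korman2013}
Korman, J., McCann, R.~J., and Seis, C. (2013). A penalization approach to linear programming duality with application to capacity constrained transport. arXiv:1309.3022.

\bibitem[Leshno and Levy(2002)]{leshno2002}
Leshno, M. and Levy, H. (2002). Preferred by ``all'' and preferred by ``most'' decision makers: almost stochastic dominance. \emph{Management Sci.}, 48:1074--1085.

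\bibitem[Light(2026)]{light2026}
Light, B. (2026). Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560.

\bibitem[Mikami(2006)]{mikami2006}
Mikami, T. (2006). A simple proof of duality theorem for Monge--Kantorovich problem. \emph{Kodai Math. J.}, 29:1--4.

\bibitem[M\"uller et~al.(2025)]{muller2025}
M\"uller, A., Scarsini, M., Tsetlin, I., and Winkler, R.~L. (2025). Multivariate almost stochastic dominance: transfer characterizations and sufficient conditions under dependence uncertainty. \emph{Oper. Res.}, 73.

\bibitem[M\"uller and Wiesel(2026)]{mw2026}
M\"uller, A. and Wiesel, J. (2026). Almost stochastic dominance via optimal transport. arXiv:2607.28215.

\bibitem[Nutz and Wiesel(2022)]{nutz2022}
Nutz, M. and Wiesel, J. (2022). Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields}, 184:401--424.

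\bibitem[Savar\'e and Sodini(2022)]{savare2022}
Savar\'e, G. and Sodini, G.~E. (2022). A simple relaxation approach to duality for optimal transport problems in completely regular spaces. \emph{J. Convex Anal.}, 29:1--12.

\bibitem[Strassen(1965)]{strassen1965}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439.

\bibitem[Villani(2009)]{villani2009}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\appendix
\section{Appendix}

\begin{example}[The strength of the characterization]\label{ex:equiv}
Theorem~\ref{thm:main} implies \eqref{eq:KR}, so every proof of the theorem must establish this formula or quote it. Let $S\in[0,\OT_c(X,Y)]$ be the supremum in \eqref{eq:KR}. If $X$ and $Y$ have the same law, both sides vanish. Otherwise some multiple $g$ of the indicator of a Borel set satisfies $\E[g(Y)]-\E[g(X)]=S$. All test inequalities for $\gamma=1/2$ then hold. Hence $X\le_{1/2,g}Y$, which means $\OT_c(X,Y)\le S$.

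Proposition~\ref{prop:coupling} also gives the monotone coupling theorem of \cite{strassen1965} and \cite{kamae1977}. For a closed partial order $\preceq$ take $c(x,y)=1_{\{x\not\preceq y\}}$. The members of $\Lip$ are increasing, so $D=0$ whenever $\nu$ stochastically dominates $\mu$. The coupling $\pi$ is then concentrated on $\{x\preceq y\}$.
\end{example}

\begin{example}[Why cells are used]\label{ex:cells}
Let $E=[0,1]$ and $c(x,y)=1_{\{x\ne y\}}$, and let $\mu=\nu$ be Lebesgue measure. The optimal cost is $0$. It becomes $1$ if $\nu$ is replaced by any finitely supported law, so one cannot reduce to the finite case by moving mass to finitely many points. Every coupling with a density with respect to $\mu\otimes\nu$ also has cost $1$, so the entropically regularized value does not tend to $0$; see \cite{nutz2022} and \cite{brannan2027}. This applies to our couplings $\pi_n$ as well. The proof never estimates $\int c\,d\pi_n$. It estimates only the cost \eqref{eq:cells} of reaching the cells, which controls every $c_k$ and hence the cost of the limit.
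\end{example}

\end{document}
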